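# The Worst-Case Cost of Element-Wise Paths in Contraction Analysis to Known Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed Jacobian linear differential inclusion (LDI) of Harapanahalli and Coogan bounds the error to a known trajectory along an element-wise path. In the $\ell_1$ norm it is never worse than classical contraction analysis. We determine how much worse it can be in every other norm. For smooth systems with $f(0)=0$ and $\|Df+aI\|\le L$, the classical rate is $-a+L$. We show that the worst-case rate of the mixed LDI about the origin is exactly $-a+dL$, where $d$ is the Banach–Mazur distance from the norm to $\ell_1$. This holds even if the basis, its ordering and the Lyapunov function are chosen after the system. Intersecting the LDIs of finitely many bases can remove the loss if and only if the norm is polyhedral. For the Euclidean norm on $\mathbb R^n$, the optimal factor $d_K$ with $K$ bases satisfies $d_K^2-1=\Theta(nK^{-2/(n-1)})$. Finally, we consider all constructions that are linear, act row by row, and are exact on affine maps. In absolute norms, none that uses the same coordinate subspaces has a smaller worst-case factor. In strictly convex norms, only the straight-line average never loses.

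## I. Introduction

Contraction theory deduces the convergence of trajectories of a nonlinear system from bounds on its Jacobian [1]–[3]. In applications such as reachability analysis [4] and the computation of invariant sets around limit cycles [5], one of the two trajectories being compared is known.

Take a system $\dot x=f(x)$ on $\mathbb R^n$ and a norm with logarithmic norm $\mu$. Integrating $Df$ along the segment between two states gives the classical rate $\sup\mu(Df)$. Harapanahalli and Coogan [6], building on Hansen's interval method [7], instead move from the known state $x'$ to $x$ one coordinate at a time. This produces an LDI of *mixed Jacobian matrices* $M_{x'}f(x,s)$, whose columns are taken from $Df$ at $n$ different points. They give systems for which this LDI succeeds where the classical test fails. They also prove that on an interval $X\ni x'$,

$$
\sup_{x\in X,\ s\in[0,1]^n}\mu(M_{x'}f(x,s))\le\sup_{x\in X}\mu(Df(x)) \tag{1}
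$$

for the $\ell_1$ norm and its diagonal weightings [6, Theorem 3, Remark 6]. They observe that in general neither matrix set contains the other, and that other orderings or bases may give other rates [6, Remark 5]. This leaves open whether (1) extends to other norms, how badly it can fail, and whether a good basis repairs it.

In this note, we answer these questions. For systems with $\|Df+aI\|\le L$ and an equilibrium at the origin, each method below has worst-case rate $-a+\gamma L$, with the stated factor $\gamma$.

| Method | Any norm | Euclidean norm |
|---|---|---|
| Classical Jacobian | $1$ | $1$ |
| Mixed Jacobian, best basis | Banach–Mazur distance to $\ell_1^n$ | $\sqrt n$ |
| Mixed Jacobians, best $K$ bases | $d_K$, defined in (5) | $\sqrt{1+\Theta(nK^{-2/(n-1)})}$ |
| Interval mixed Jacobian, best basis | $n$ | $n$ |

The lower bounds exhibit solutions of the inclusion, so no choice of Lyapunov function avoids them. They imply that (1) characterizes the diagonally weighted $\ell_1$ norms. These are worst-case statements over a class with no bound on second derivatives, and they are compatible with the gains found in [6] for particular systems.

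We know of no earlier lower bounds for this LDI. Averages of mixed Jacobians are the divided differences of Itoh and Abe [8], for which Euclidean upper bounds with a factor $\sqrt n$ appear in [9]. The upper bound in our Theorem 1 is a similar triangle inequality. The contribution is the matching lower bound, attained to any accuracy by one system for all bases at once. The order $nK^{-2/(n-1)}$ also occurs in the approximation of the ball in volume by polytopes [10], and our covering bounds use standard volume comparisons. The constructions of Section V are related to the linear liftings into Lipschitz-free spaces of Godefroy and Kalton [11].

Section II sets up the LDI in an arbitrary basis. Section III constructs the extremal system and computes the exact rate. Section IV treats combinations of bases, and Section V treats other linear constructions.

## II. Preliminaries

### A. Notation

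Throughout, $n\ge2$, and $|\cdot|$ is a norm on $\mathbb R^n$ with closed unit ball $U$, dual norm $|\cdot|_*$ and induced norm $\|\cdot\|$. The logarithmic norm is $\mu(A)=\lim_{h\searrow0}(\|I+hA\|-1)/h$. It is convex and continuous, is at most $\|A\|$, and is at least every real eigenvalue of $A$ [2]. A norm is *polyhedral* if $U$ is a polytope, *strictly convex* if its unit sphere contains no segment, and *absolute* if it is invariant under sign changes of the coordinates. Smooth means $C^\infty$, and $\overline{\operatorname{co}}$ is the closed convex hull.

A *basis* $B=(b_1,\dots,b_n)$ is always ordered and normalized by $|b_j|=1$. Its dual basis satisfies $|b_j^*|_*\ge1$. For $v=\sum_j\xi_jb_j$, put

$$
|v|_B=\sum_j|\xi_j|\ \ge\ |v|.
$$

The unit ball of $|\cdot|_B$ is the cross-polytope $P_B=\operatorname{co}\{\pm b_j\}$. We also put

$$
\mathcal C_B=\{G\in\mathbb R^{n\times n}: |Gb_j|\le1\text{ for all }j\}.
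$$

Every $G\in\mathcal C_B$ satisfies $|Gv|\le|v|_B$.

### B. The Mixed Jacobian LDI in a Basis

We take the known trajectory to be an equilibrium $x'=0$, and fix a neighborhood $X$ of it. For $x=\sum_j\xi_jb_j$, the element-wise path has corners $p_0=0$ and $p_j=\sum_{i\le j}\xi_ib_i$. Following [6, Definition 1, Remark 5], define the mixed Jacobian by

$$
M^Bf(x,s)\,b_j=Df(p_{j-1}+s_j\xi_jb_j)\,b_j,\qquad s\in[0,1]^n.
$$

Rescaling the $b_j$ does not change this matrix, so our normalization loses nothing. Let

$$
\mathcal M_B(f)=\overline{\operatorname{co}}\,M^Bf(X,[0,1]^n).
$$

For $x\in X$, this set contains the average $S^Bf(x)=\int_{[0,1]^n}M^Bf(x,s)\,ds$, which satisfies

$$
\xi_j\,S^Bf(x)\,b_j=f(p_j)-f(p_{j-1}). \tag{2}
$$

Summing over $j$ gives $S^Bf(x)x=f(x)-f(0)$.

Each basis therefore yields a valid LDI, and several can be intersected. For a finite nonempty family $\mathcal B$ of bases, the error $\varepsilon=x-x'$ of any trajectory in $X$ satisfies

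$$
\dot\varepsilon\in\bigcap_{B\in\mathcal B}\big(\mathcal M_B(f)\,\varepsilon\big). \tag{3}
$$

The *growth rate* $r(f,\mathcal B)$ is the supremum of $\limsup_{t\to\infty}t^{-1}\log|\varepsilon(t)|$ over locally absolutely continuous solutions of (3) on $[0,\infty)$. No Lyapunov function for (3) can certify a smaller rate.

For $a\in\mathbb R$ and $L>0$, let $\mathcal F(a,L)$ be the class of smooth maps $f:\mathbb R^n\to\mathbb R^n$ with

$$
f(0)=0,\qquad \|Df(x)+aI\|\le L\quad\text{for all }x\in\mathbb R^n. \tag{4}
$$

Its members satisfy $\mu(Df)\le-a+L$, with equality for $f(x)=(L-a)x$. Conversely, every smooth $f$ with $f(0)=0$, bounded Jacobian and $\sup\mu(Df)<c$ lies in $\mathcal F(a,a+c)$ for large $a$. Indeed, $\|J+aI\|-a$ decreases to $\mu(J)$, uniformly on compact sets by Dini's theorem. See [12] for an exact version of this decomposition in $\ell_1$ and $\ell_\infty$.

Our results are expressed through the constants

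$$
\kappa(\mathcal B)=\max_{|v|=1}\ \min_{B\in\mathcal B}|v|_B,\qquad d_K=\inf_{\#\mathcal B\le K}\kappa(\mathcal B). \tag{5}
$$

Thus $\kappa(\mathcal B)$ is the least dilation at which the cross-polytopes $P_B$ cover $U$. We write $\kappa(B)$ for a single basis.

## III. The Exact Cost of the Element-Wise Path

In this section, we construct one map whose mixed Jacobians are nearly as large as possible in every basis, and use it to compute the worst-case rate.

### A. A Map That Is Extremal in Every Basis

If $\|Dg\|\le1$ everywhere, then $\mathcal M_B(g)\subseteq\mathcal C_B$ by definition. The next Lemma nearly reverses this inclusion. The idea is that a path with rapidly increasing step lengths is almost radial on each step. A map that depends only on the radius can then prescribe the columns independently.

**Lemma 1.** *For every $\theta\in(0,1)$, there is a smooth $g:\mathbb R^n\to\mathbb R^n$ with $g(0)=0$ and $\|Dg\|\le1$ such that, for every basis $B$,*

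$$
\theta\,\mathcal C_B\subseteq\overline{\operatorname{co}}\{S^Bg(x):x\in X\}\subseteq\mathcal M_B(g)\subseteq\mathcal C_B.
$$

*Proof.* Only the first inclusion needs proof. Put $\delta=(1-\theta)/8$, and choose $R>0$ with $2RU\subseteq X$. Let $u_1,\dots,u_Q\in U$ be a $\delta$-net of $U$. Let $w_1,\dots,w_N$, with $N=nQ$, consist of $n$ consecutive copies of this list. Set $\rho_k=R\delta^{N-k}$ for $0\le k\le N$.

Define $h:[0,\infty)\to\mathbb R^n$ to vanish on $[0,\rho_0]$ and on $[2R,\infty)$, to take the values

$$
h(\rho_k)=(1-2\delta)\rho_kw_k,\qquad 1\le k\le N,
$$

and to be affine between consecutive nodes. Its slope on $[\rho_{k-1},\rho_k]$ has norm at most $(1-2\delta)(1+\delta)/(1-\delta)\le1$. Its slope on $[R,2R]$ also has norm at most $1$. Hence $x\mapsto h(|x|)$ is $1$-Lipschitz.

Let $g$ be the convolution of this map with a smooth probability density supported in $(\rho_0/2)U$. Then

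$$
g(0)=0,\qquad \|Dg\|\le1,\qquad |g(x)-h(|x|)|\le\rho_0/2.
$$

Now fix a basis $B$ and $G\in\mathcal C_B$. For each $j$, choose an index $k_j$ in the $j$th copy of the net with $|w_{k_j}-Gb_j|\le\delta$. Put $\xi_j=\rho_{k_j}$ and $x=\sum_j\xi_jb_j\in2RU$. Since $k_1<\dots<k_n$,

$$
|p_{j-1}|\le2\delta\xi_j,\qquad \big||p_j|-\xi_j\big|\le2\delta\xi_j,\qquad \rho_0\le\delta\xi_j.
$$

It follows that $|g(p_{j-1})|\le2\delta\xi_j$ and $|g(p_j)-h(\xi_j)|\le3\delta\xi_j$. By (2),

$$
|S^Bg(x)b_j-(1-2\delta)w_{k_j}|\le5\delta,
$$

so $|S^Bg(x)b_j-Gb_j|\le8\delta=1-\theta$ for every $j$.

Writing $\mathcal S=\overline{\operatorname{co}}\{S^Bg(x):x\in X\}$, we have shown that $\mathcal C_B\subseteq\mathcal S+(1-\theta)\mathcal C_B$. The support function of $\mathcal S$ is therefore at least $\theta$ times that of the compact set $\mathcal C_B$. Since $\mathcal S$ is closed and convex, it contains $\theta\mathcal C_B$. ∎

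### B. The Worst-Case Rate

**Theorem 1.** *Fix any norm, any neighborhood $X$ of the origin, $a\in\mathbb R$ and $L>0$.*

*i) Every $f\in\mathcal F(a,L)$ and every finite family $\mathcal B$ satisfy $r(f,\mathcal B)\le-a+\kappa(\mathcal B)L$.*

*ii) For every $\theta\in(0,1)$, there is one $f\in\mathcal F(a,L)$ such that, for every finite family $\mathcal B$, the inclusion (3) has a solution*

$$
\varepsilon(t)=e^{(-a+\theta\kappa(\mathcal B)L)t}\,v,\qquad v\ne0.
$$

*Consequently, for every $K\ge1$,*

$$
\sup_{f\in\mathcal F(a,L)}\ \inf_{\#\mathcal B\le K}r(f,\mathcal B)=-a+d_KL. \tag{6}
$$

*Proof.* By (4), $\mathcal M_B(f)\subseteq-aI+L\mathcal C_B$. If $\varepsilon$ solves (3), then $w=e^{at}\varepsilon$ satisfies

$$
|\dot w|\le L\min_{B\in\mathcal B}|w|_B\le L\kappa(\mathcal B)|w|.
$$

Grönwall's inequality gives (i).

For (ii), take $f(x)=-ax+Lg(x)$, with $g$ from Lemma 1. Given $\mathcal B$, let $v$ attain the maximum in (5). For each $B\in\mathcal B$, write $v=\sum_j\xi_jb_j$ and define

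$$
G_Bb_j=\frac{\theta\kappa(\mathcal B)}{|v|_B}\operatorname{sign}(\xi_j)\,v.
$$

Since $|v|_B\ge\kappa(\mathcal B)$, we have $G_B\in\theta\mathcal C_B$, so $-aI+LG_B\in\mathcal M_B(f)$. Also $G_Bv=\theta\kappa(\mathcal B)v$ for every $B\in\mathcal B$. This common eigenvector gives the stated solution. Letting $\theta\to1$ proves (6). ∎

Recall that the *Banach–Mazur distance* from our norm to $\ell_1^n$ is the infimum of $\|T\|\|T^{-1}\|$ over isomorphisms $T:\ell_1^n\to(\mathbb R^n,|\cdot|)$.

**Corollary 1 (One basis).** *The constant $d_1$ is the Banach–Mazur distance to $\ell_1^n$. Moreover:*

*i) If $d_1L<a$, there are a basis $B$ and $c<0$ such that $\mu\le c$ on $\mathcal M_B(f)$ for every $f\in\mathcal F(a,L)$.*

*ii) If $d_1L>a$, there is $f\in\mathcal F(a,L)$ such that, in every basis, $\mathcal M_B(f)$ contains a matrix with a positive eigenvalue.*

*Proof.* The map $T$ with columns $b_j$ has $\|T\|=1$ and $\|T^{-1}\|=\kappa(B)$. Conversely, if $\|T\|=1$, its columns have norm at most $1$. Normalizing them gives a basis with $|v|_B\le|T^{-1}v|_1$. This identifies $d_1$.

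Statement (i) follows from $\mu(-aI+LG)\le-a+L\kappa(B)$ for $G\in\mathcal C_B$. Statement (ii) follows from the proof of Theorem 1 with $\theta d_1L>a$. ∎

Thus, whenever $L<a<d_1L$, some globally contracting system cannot be certified by [6, Theorem 2] in any basis or any norm.

For the Euclidean norm, averaging over signs gives

$$
\kappa(B)=\max_{\sigma\in\{\pm1\}^n}\Big|\sum_j\sigma_jb_j^*\Big|_2\ge\Big(\sum_j|b_j^*|_2^2\Big)^{1/2}\ge\sqrt n.
$$

Orthonormal bases give equality, so $d_1=\sqrt n$. The same value holds for every ellipsoidal norm. For $\ell_\infty$, the standard basis has $\kappa=n$, while $d_1=\Theta(\sqrt n)$ [13]. Every norm has $d_1=O(n^{2/3})$ [14]. Some norms have $d_1\ge n^{5/8}/(\log n)^{O(1)}$ [15], a bound also obtained by Hmadi (see [14]).

The algorithm in [6] replaces the mixed Jacobians by an interval matrix. The cost of that version does not depend on the norm.

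**Corollary 2 (Interval approximations).** *Replace $\mathcal M_B(f)$ by its smallest interval enclosure in the coordinates of $B$. Then, for every norm, the left side of (6) with $K=1$ equals $-a+nL$.*

*Proof.* As $G$ ranges over $\mathcal C_B$, its $(i,j)$ entry in these coordinates ranges over $[-|b_i^*|_*,|b_i^*|_*]$. For the system in Theorem 1(ii), the enclosure therefore contains $-aI+\theta LH$, where $H_{ij}=|b_i^*|_*$. The rank-one matrix $H$ has the eigenvalue $\sum_i|b_i^*|_*\ge n$.

Conversely, Auerbach's lemma [13] provides a basis with $|b_i^*|_*=1$ for all $i$. In its coordinates, for every $f\in\mathcal F(a,L)$, every matrix in the enclosure has $\ell_\infty$ logarithmic norm at most $-a+nL$. ∎

**Remark 1 (Divided differences and other trajectories).** The lower bound in Lemma 1 uses only the matrices $S^Bg(x)$. Replacing derivatives by exact divided differences therefore does not improve (6). Changing the known trajectory does not help either. If $L<a$, every trajectory $x'(t)$ tends to $0$. By continuity, the closed convex hull of the mixed Jacobians about $x'(t)$, over all $t\ge0$, then contains $\mathcal M_B(f)$.

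**Remark 2 (Time-varying bases).** In the Euclidean norm, let the basis follow any measurable schedule $B(t)$ that does not depend on the error. For the system in Theorem 1(ii) and each unit vector $v$, the resulting LDI has the solution

$$
\varepsilon(t)=\exp\Big(\int_0^t\big(-a+\theta L|v|_{B(\tau)}\big)\,d\tau\Big)v.
$$

For $v$ uniform on the sphere, $\mathbb E|v|_B\ge n\,\mathbb E|v_1|\ge\sqrt{2n/\pi}$. Hence on every finite horizon, some solution has average growth rate at least $-a+\theta L\sqrt{2n/\pi}$.

### C. An Analytical Example

Up to a constant, the Euclidean loss already occurs for an elementary system.

**Example 1.** Let $n\ge5$ and $X=\mathbb R^n$. Let $\omega_1,\dots,\omega_n$ be the square roots of the first $n$ primes, and put $q(x)=\sqrt{1+|x|_2^2}-1$. Consider

$$
\dot x_k=-x_k+\frac{2\sin(\omega_kq(x))}{n\,\omega_k},\qquad k=1,\dots,n.
$$

With $c(q)=(\cos\omega_kq)_{k=1}^n$, the Jacobian is $Df=-I+\frac2n\,c(q)\nabla q^T$. Thus $\|Df+I\|_2\le2/\sqrt n$, and the system contracts globally at rate $-1+2/\sqrt n<0$.

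Fix any basis and any point $p$. Along $p+\xi b_j$, as $\xi\to\infty$, we have $\nabla q^Tb_j\to1$, and $q$ takes all large values. The $\omega_k$ are rationally independent. By Kronecker's theorem, $c(q)$ comes arbitrarily close to every sign vector for arbitrarily large $q$.

Take $s=(1,\dots,1)$ and choose $\xi_1,\dots,\xi_n$ successively. For every $\sigma\in\{\pm1\}^n$, we find that the closed set $\mathcal M_B(f)$ contains the matrices

$$
Mb_j=-b_j\pm\tfrac2n\,\sigma,
$$

with an arbitrary sign for each $j$. Matching these signs to the coordinates of $\sigma$ in $B$ gives $M\sigma=(-1+2|\sigma|_B/n)\sigma$.

For uniformly random $\sigma$, the sharp Khinchin inequality states that $\mathbb E|y^T\sigma|\ge|y|_2/\sqrt2$ [16]. Applied to each $b_j^*$, it gives $\mathbb E|\sigma|_B\ge n/\sqrt2$. Therefore, in every basis, the mixed LDI contains a matrix with an eigenvalue of at least $\sqrt2-1>0$.

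## IV. Combining Several Bases

In this section, we determine when the loss can be removed, and how many bases are needed to reduce it.

### A. The Norms Without Loss

Call $\mathcal B$ *lossless* if $r(f,\mathcal B)\le\sup_{\mathbb R^n}\mu(Df)$ for every smooth $f$ with $f(0)=0$.

**Theorem 2.** *The following statements hold.*

*i) Inequality (1) holds for all smooth $f$, all intervals $X$ and all $x'\in X$ if and only if $|x|=|\Gamma x|_1$ for a positive diagonal matrix $\Gamma$.*

*ii) A finite family is lossless if and only if $\kappa(\mathcal B)=1$. Such a family exists if and only if the norm is polyhedral.*

*iii) Suppose either that $K=1$ and the norm is not of the form $|Tx|_1$ with $T$ invertible, or that $K\ge1$ and the norm is not polyhedral. For every $c>0$, there is a smooth $f$ with $f(0)=0$ and $\mu(Df)\le-1$ on $\mathbb R^n$ such that $r(f,\mathcal B)\ge c$ whenever $\#\mathcal B\le K$.*

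*Proof.* Sufficiency in (i) is [6, Theorem 3, Remark 6]. For necessity, let $B$ be the normalized standard basis, and apply (1) to the map $g$ of Lemma 1 on $X=[-1,1]^n$. The right side is at most $1$. By convexity and continuity of $\mu$, the left side is at least the eigenvalue $\theta\kappa(B)$ found in Theorem 1. Hence $\kappa(B)=1$, which means $|\cdot|=|\cdot|_B$.

For (ii), Theorem 1 shows that a lossless family has $\kappa(\mathcal B)=1$. Conversely, suppose $\kappa(\mathcal B)=1$ and $\mu(Df)\le c$ everywhere. Consider a solution of (3) at a time $t$ where the inclusion holds, $\varepsilon\ne0$, and $|\varepsilon|$ is differentiable. Choose $\ell$ with $|\ell|_*=1$ and $\ell^T\varepsilon(t)=|\varepsilon(t)|$. The function $|\varepsilon|-\ell^T\varepsilon$ has a minimum at $t$, so $\frac d{dt}|\varepsilon|=\ell^T\dot\varepsilon$ there.

Choose $B\in\mathcal B$ with $|\varepsilon|_B=|\varepsilon|$, and write $\varepsilon=\sum_j\alpha_jz_j$ with $\alpha_j\ge0$ and $z_j=\pm b_j$. Since $\sum_j\alpha_j=\ell^T\varepsilon$, we have $\ell^Tz_j=1$ whenever $\alpha_j>0$. For these $j$ and any matrix $A$, the inequality $1+h\ell^TAz_j\le\|I+hA\|$ gives $\ell^TAz_j\le\mu(A)$. Consequently every mixed Jacobian $M$ in the basis $B$ satisfies

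$$
\ell^TM\varepsilon=\sum_j\alpha_j\,\ell^TMz_j\le c|\varepsilon|.
$$

This inequality passes to the closed convex hull. Thus $\frac d{dt}|\varepsilon|\le c|\varepsilon|$ almost everywhere, and $\mathcal B$ is lossless.

If $\kappa(\mathcal B)=1$, then $U=\bigcup_BP_B$ is a polytope. Conversely, let $U$ be a polytope. By Carathéodory's theorem, each unit vector is a convex combination of affinely independent vertices of a facet. These vertices are linearly independent, because the facet's hyperplane misses $0$, and they extend to a basis of vertices. The family of all bases of vertices therefore has $\kappa=1$.

For (iii), suppose $d_K=1$. Take families with $\kappa\to1$, repeating bases so that each has $K$ members. Pass to a subsequence along which their $Kn$ unit vectors converge. Then $U$ is the convex hull of the limits and their negatives. It is a polytope, and it is a cross-polytope if $K=1$. The hypotheses therefore give $d_K>1$. Choose $\theta$ with $\theta d_K>1$ and set $a=L+1$. Theorem 1 gives

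$$
r(f,\mathcal B)\ge-1+(\theta d_K-1)L,
$$

which exceeds $c$ for large $L$. ∎

### B. The Number of Bases

For the norms used in ellipsoidal reachability, we obtain the entire trade-off up to absolute constants.

**Theorem 3.** *For any ellipsoidal norm on $\mathbb R^n$, put $m=n-1$. For every integer $K\ge1$,*

$$
\tfrac18\sqrt m\,K^{-1/m}\ \le\ \sqrt{d_K^2-1}\ \le\ 40\sqrt m\,K^{-1/m}.
$$

*Proof.* By a linear change of coordinates, assume the norm is Euclidean.

*Lower bound.* Let $\#\mathcal B\le K$, and put $\kappa=\kappa(\mathcal B)$, $\tau=\sqrt{\kappa^2-1}$ and $\eta=\tau/\kappa$. Every unit vector equals $y/|y|$ for a point $y$ with $|y|\ge1/\kappa$ on a facet of some $P_B$. Let $z_j=\pm b_j$ be the vertices of that facet, and write $y=\sum_j\alpha_jz_j$ as a convex combination. Then

$$
\sum_j\alpha_j|z_j-y|^2=1-|y|^2\le\eta^2.
$$

Some vertex $z_i$ therefore satisfies $|z_i-y|\le\eta$. By Cauchy–Schwarz,

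$$
\Big(\sum_j\alpha_j|z_j-z_i|\Big)^2\le\sum_j\alpha_j|z_j-z_i|^2=\sum_j\alpha_j|z_j-y|^2+|y-z_i|^2\le2\eta^2.
$$

So $y$ lies in the simplex with vertex $z_i$ and edges of length $\sqrt2\eta$ in the $m$ directions $z_j-z_i$. By Hadamard's inequality, this simplex has $m$-dimensional volume at most $(\sqrt2\eta)^m/m!$.

There are at most $K2^nn\le2K4^m$ such simplices. The map $y\mapsto y/|y|$ is $\kappa$-Lipschitz on $\{|y|\ge1/\kappa\}$. Each hemisphere projects onto the unit ball of $\mathbb R^m$, which contains a cube of side $2/\sqrt m$. Comparing areas gives

$$
2\Big(\frac2{\sqrt m}\Big)^m\le2K4^m\,\frac{(\sqrt2\,\tau)^m}{m!}.
$$

Since $m!\ge(m/e)^m$, we obtain $\tau\ge\sqrt m\,K^{-1/m}/(2\sqrt2e)$, and $2\sqrt2e<8$.

*Upper bound.* Put $\delta=40K^{-1/m}$ and $\tau=\delta\sqrt m$. We seek at most $K$ bases with $\kappa(\mathcal B)^2\le1+\tau^2$. If $\delta\ge1$, one orthonormal basis suffices.

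Otherwise, let $Z$ be a maximal $\delta/2$-separated subset of the unit sphere. The open balls of radius $\delta/4$ about its points are disjoint and lie in the shell with radii $1\pm\delta/4$. Comparing volumes gives

$$
\#Z\le2n(1+4/\delta)^m\le(20/\delta)^m.
$$

For each $z\in Z$, fix an orthonormal basis $u_1,\dots,u_m$ of $z^\perp$. For each $\sigma\in\{\pm1\}^m$, include in $\mathcal B$ the normalization of

$$
(z,\ z+\tau\sigma_1u_1,\ \dots,\ z+\tau\sigma_mu_m). \tag{7}
$$

This gives at most $(40/\delta)^m=K$ bases.

Any unit vector $v$ is within $\delta/2$ of some $z\in Z$. Then $v^Tz\ge1/2$, and $v$ is a positive multiple of $z+y$, where $y=\sum_iy_iu_i$ and $|y|\le\delta$. Since $\sum_i|y_i|\le\tau$, the vector $z+y$ is a convex combination of the vectors (7), with $\sigma_i$ matching the sign of $y_i$. Each of them has length at most $\sqrt{1+\tau^2}$. For that basis,

$$
|z+y|_B\le\sqrt{1+\tau^2}\le\sqrt{1+\tau^2}\,|z+y|.
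$$

Hence $\kappa(\mathcal B)^2\le1+\tau^2$. ∎

In particular, any $2^{O(n)}$ bases still lose a factor of order at least $\sqrt n$. Reducing the factor to $2$ requires at least $(m/192)^{m/2}$ bases, even when they are chosen for the system at hand.

For a general norm, a volume ratio determines the number of bases needed for a fixed factor greater than $1$, up to a term exponential in $n$.

**Proposition 1.** *Let $V=\operatorname{vol}(U)/\max_B\operatorname{vol}(P_B)$. For $\gamma>1$, the least size $K(\gamma)$ of a family with $\kappa(\mathcal B)\le\gamma$ satisfies*

$$
\gamma^{-n}V\le K(\gamma)\le(n+1)\Big(\frac{\gamma+1}{\gamma-1}\Big)^nV.
$$

*Proof.* The lower bound holds because the sets $\gamma P_B$ must cover $U$.

For the upper bound, let $B$ maximize the volume. Take a maximal set $Y$ of unit vectors whose pairwise $|\cdot|_B$-distances exceed $\gamma-1$. The sets $y+\frac{\gamma-1}2P_B$, for $y\in Y$, are disjoint and lie in $\frac{\gamma+1}2U$. Hence $\#Y\le(\frac{\gamma+1}{\gamma-1})^nV$.

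By maximality, each unit vector is a combination of some $y\in Y$ and $b_1,\dots,b_n$, with coefficients of $\ell_1$ norm at most $\gamma$. A basic solution of the linear program minimizing this norm uses linearly independent vectors. These extend to a basis drawn from the same $n+1$ vectors, so $n+1$ bases for each $y$ suffice. ∎

For $\ell_\infty$, Hadamard's inequality gives $V\ge n!/n^{n/2}\ge(\sqrt n/e)^n$. A lossless family exists by Theorem 2, but it must have at least this many members.

## V. Other Linear Constructions

One might try to reduce the loss by averaging over paths, curving them, or adding corrections from higher derivatives. In this section, we treat a class of constructions that allows all three. Here $X$ is a compact convex neighborhood of $0$.

**Definition 1 (Linear slope rule).** A *linear slope rule* assigns to each $x\in X$ a linear map $\lambda_x$ from smooth real functions on $\mathbb R^n$ to $\mathbb R^n$ such that

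$$
\lambda_x(\varphi)^Tx=\varphi(x)-\varphi(0), \tag{8}
$$

and $\lambda_x(\varphi)=\nabla\varphi$ for affine $\varphi$. The matrix $A_f(x)$ with rows $\lambda_x(f_i)^T$ then satisfies $A_f(x)x=f(x)-f(0)$.

Given a basis $B$, let $V_0=\{0\}$ and $V_j=\operatorname{span}(b_1,\dots,b_j)$. The rule is *nested for $B$* if, for each $j$, $\lambda_x(\varphi)^Tv=0$ for all $v\in V_j$ whenever $\varphi$ vanishes on a neighborhood of $V_j$.

The straight-line average $\int_0^1Df(sx)\,ds$ of [3] and the divided difference $S^Bf(x)$ are both linear slope rules. The latter is nested, because its $j$th column sees $f$ only on $V_j$. This is the property behind the smaller intervals in [6, Corollary 1]. The next Theorem shows that the same property forces the loss.

**Theorem 4.** *Consider a linear slope rule.*

*i) Suppose the rule is nested for $B$, and the norm is absolute in the coordinates of $B$. For all $a\in\mathbb R$, $L>0$ and $\gamma<\kappa(B)$, there are $f\in\mathcal F(a,L)$ and $x\in X$ such that $A_f(x)$ has a real eigenvalue greater than $-a+\gamma L$.*

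*ii) Suppose the norm is strictly convex, and $\mu(A_f(x))\le\max_X\mu(Df)$ for all smooth $f$ and all $x\in X$. Then $A_f(x)=\int_0^1Df(sx)\,ds$ for all smooth $f$ and all $x\in X\setminus\{0\}$.*

*Proof.* For (i), let $k$ be the supremum of $|\lambda_x(\varphi)|_*$ over $x\in X$ and smooth $1$-Lipschitz $\varphi$. For such $\varphi$ and any unit vector $v$, the map

$$
f(y)=-ay+L(\varphi(y)-\varphi(0))v
$$

lies in $\mathcal F(a,L)$, and $A_f(x)$ has the eigenvalue $-a+L\lambda_x(\varphi)^Tv$. It therefore suffices to prove $k\ge\kappa(B)$, and we may assume $k<\infty$.

Fix $\eta\in(0,1/4)$. Mollifying $\min\{1-4\eta,\max\{0,1-2\eta-|y|\}\}$ at radius $\eta$ gives a smooth $1$-Lipschitz function $\psi$. It equals $1-4\eta$ for $|y|\le\eta$ and vanishes for $|y|\ge1-\eta$. Take $\delta\in(0,\eta/3)$ so small that $x=\sum_j\delta^jb_j\in X$ and $\beta:=1-4\eta-2\delta k>0$. With $p_j=\sum_{i\le j}\delta^ib_i$, define

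$$
\psi_j(y)=\delta^j\,\psi\big(\delta^{-j}(y-p_j)\big).
$$

Because the norm is absolute, $p_j$ has distance $\delta^j$ from $V_{j-1}$. Thus $\psi_j$ vanishes near $V_{j-1}$. The point $x$ and the supports of all $\psi_i$ with $i>j$ lie within distance $3\delta^{j+1}<\eta\delta^j$ of $p_j$, where $\psi_j$ is constant. The gradients of the $\psi_j$ therefore have disjoint supports, and every signed sum $\varphi=\sum_j\sigma_j\psi_j$ is $1$-Lipschitz.

Put $T_{ij}=\lambda_x(\psi_j)^Tb_i$. Then $|T_{ij}|\le k$, and nestedness gives $T_{ij}=0$ for $i<j$. By (8),

$$
\sum_{i\ge j}\delta^iT_{ij}=(1-4\eta)\delta^j,
$$

so $T_{jj}\ge\beta$. Choose the signs successively, with $\sigma_i$ matching the sign of $\sum_{j<i}T_{ij}\sigma_j$. Then $|\lambda_x(\varphi)^Tb_i|\ge\beta$ for every $i$.

Take a unit vector $v$ with $|v|_B=\kappa(B)$. Changing the signs of its coordinates preserves both norms, so we can arrange $\lambda_x(\varphi)^Tv\ge\beta\kappa(B)$. Thus $k\ge\beta\kappa(B)$. Letting $\delta\to0$ and then $\eta\to0$ proves (i).

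For (ii), fix $x\ne0$ and a unit vector $v$. Applying the hypothesis to $f=\pm\varphi v$ gives

$$
|\lambda_x(\varphi)^Tv|\le\max_X|\nabla\varphi|_*.
$$

By the Hahn–Banach and Riesz representation theorems, there are a positive measure $\nu_v$ on $X$ of mass at most $1$ and a measurable field $w$ of unit vectors such that

$$
\lambda_x(\varphi)^Tv=\int\nabla\varphi^Tw\,d\nu_v.
$$

Exactness on affine functions gives $\int w\,d\nu_v=v$. Pair this identity with an $\ell$ satisfying $|\ell|_*=\ell^Tv=1$. It follows that $\nu_v$ has mass $1$ and that $\ell^Tw=1$ almost everywhere. Strict convexity then forces $w=v$, so

$$
\lambda_x(\varphi)^Tv=\int\nabla\varphi^Tv\,d\nu_v. \tag{9}
$$

Extend $\lambda_x$ complex-linearly, and take $\varphi_\omega(y)=e^{\mathrm i\omega^Ty}$ with $\omega\ne0$. By (9), $\lambda_x(\varphi_\omega)$ annihilates every real $v$ with $\omega^Tv=0$. Hence $\lambda_x(\varphi_\omega)=\mathrm i\chi(\omega)\omega$ for a scalar $\chi(\omega)$. Whenever $\omega^Tv\ne0$ and $\omega^Tx\ne0$, equations (9) and (8) give

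$$
\int\varphi_\omega\,d\nu_v=\chi(\omega)=\frac{e^{\mathrm i\omega^Tx}-1}{\mathrm i\,\omega^Tx}=\int_0^1\varphi_\omega(sx)\,ds.
$$

By continuity, the first and last expressions agree for all $\omega$. Uniqueness of Fourier transforms shows that $\nu_v$ is the uniform measure on the segment from $0$ to $x$, for every $v$. Substituting in (9) proves (ii). ∎

**Remark 3 (Optimality of the element-wise path).** For $f\in\mathcal F(a,L)$, the rule $S^Bf(x)$ has logarithmic norm at most $-a+\kappa(B)L$. In absolute norms it is therefore worst-case optimal among nested linear slope rules. For an ellipsoidal norm, Gram–Schmidt orthonormalization preserves the subspaces $V_j$. A rule that is nested for any basis then loses a factor of at least $\sqrt n$.

## VI. Conclusion

Under the Jacobian bound (4), the worst-case cost of the element-wise path in the best basis is the Banach–Mazur distance to $\ell_1^n$. The $\ell_1$ guarantee of [6] extends, by intersecting finitely many inclusions, to the polyhedral norms and to no others. In ellipsoidal norms, the loss remains of order $\sqrt n$ or more under changes of basis, time-varying bases, intersections over exponentially many bases, and all nested linear slope rules. In these norms, a method that does not pass to interval enclosures should therefore keep the classical bound alongside the mixed one.
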